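# A Sharp Memory Threshold for High-Accuracy Convex Optimization at $\frac14 d^2\log_2(1/\alpha)$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the memory threshold for minimizing a $1$-Lipschitz convex function on the $d$-dimensional unit ball to accuracy $\alpha$, in the first order oracle model where memory is counted between queries. Let $\ell=\log_2(1/\alpha)$ and $m^*=d^2\ell/4$. Fix $\varepsilon>0$, and suppose $K\log d\le\ell\le d^{1/5}$ for a large enough constant $K=K(\varepsilon)$. With $(1+\varepsilon)m^*$ bits, a deterministic algorithm attains the optimal $O(d\ell)$ queries. With $(1-\varepsilon)m^*$ bits, deterministic algorithms need $\tilde\Omega(d^2)$ queries and randomized algorithms need $\tilde\Omega(d^{5/4})$, where tildes hide powers of $\ell$. The deterministic bound is tight just below the threshold, since $\tilde O(d^2)$ queries suffice with $(\frac12+\varepsilon)m^*$ bits. In this accuracy range, these results give the location of the phase transition found by Menart, Nikolov and Shamir, including its leading constant, and its height for deterministic algorithms.

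## 1 Introduction

A first order method learns about a convex function $F$ by requesting its value and a subgradient at chosen points. Suppose $F$ is $1$-Lipschitz on the unit ball of $\mathbb R^d$ and the target accuracy is $\alpha\le 1/d$. Then $\Theta(d\log(1/\alpha))$ queries are necessary and sufficient [NY83, BGP17]. The cutting plane methods that attain this bound store a dense matrix, and Woodworth and Srebro [WS19] asked what can be done with less memory.

After the lower bounds of [MSSV22, BZJ23a, CP23], Menart, Nikolov and Shamir [MNS26] showed that the answer changes abruptly. Vaidya's method is query-optimal with $O(d^2\log(1/\alpha))$ bits [BZJ23b], yet deterministic algorithms with $d^2/(128\log d)$ bits need $\tilde\Omega(d^{4/3})$ queries at accuracy $d^{-7}$. For randomized algorithms with $m$ bits they proved $\tilde\Omega(d^2/\sqrt m)$, which fades as $m$ approaches $d^2$.

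Their result places the transition in a window of multiplicative width about $\log d\cdot\log(1/\alpha)$, and bounds its height only from below. We ask where the transition occurs and how high it is.

### 1.1 Contributions

Write $\ell=\log_2(1/\alpha)$ and $m^*=d^2\ell/4$. Let $Q_{\rm det}(m)$ and $Q_{\rm rand}(m)$ be the deterministic and randomized query complexities with $m$ bits, as defined in Section 2.

**Theorem 1.** *For every $\varepsilon\in(0,1/4)$ there is $K$ such that the following hold for all large $d$ and $K\log d\le\ell\le d^{1/5}$. Implied constants depend only on $\varepsilon$.*

1. *If $m\ge(1+\varepsilon)m^*$, then $Q_{\rm det}(m)$ and $Q_{\rm rand}(m)$ are $\Theta(d\ell)$.*
2. *If $m\le(1-\varepsilon)m^*$, then $Q_{\rm det}(m)=\Omega\big(d^2/(\ell^2\log^{10}d)\big)$ and $Q_{\rm rand}(m)=\Omega\big((d/\log d)^{5/4}\big)$.*
3. *If $m\ge(\frac12+\varepsilon)m^*$, then $Q_{\rm det}(m)=O(d^2\ell^4)$.*

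For example, take $\alpha=d^{-K}$ with $K$ a large constant. Reducing memory from $1.01m^*$ to $0.99m^*$ raises the deterministic complexity from $\tilde\Theta(d)$ to $\tilde\Theta(d^2)$, and it stays there down to $0.51m^*$. So the exponent $4/3$ at the transition can be improved to $2$ and no further.

Randomized algorithms have a polynomial jump at the same location. We do not determine its height, nor the complexity below $m^*/2$.

### 1.2 Comparison to Previous Approaches

**Overview of previous bounds.** Following [MSSV22], memory lower bounds use a barrier that makes useful queries nearly orthogonal to a random matrix. Chen and Peng [CP23] also require correlation with a fresh random vector. The idea of [MNS26] is to *mark* a subspace that nearly contains all the null vectors the optimizer can produce. Their marked dimension is $O(m/d)$, and they need it to be a small fraction of $d$.

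For upper bounds, [BZJ23b] runs cutting plane methods recursively on $q$ blocks of variables, repeating queries to avoid storing their answers. This uses $O(d^2\ell/q)$ bits.

**Our approach.** The constant $1/4$ comes from the Grassmannian. Subspaces of dimension $k$ have $k(d-k)\le d^2/4$ parameters, and each parameter costs $\ell$ bits.

For the upper bounds, we store a polytope in coordinates where it is round. The change of coordinates costs about $m^*$ bits, and everything else is of lower order. We then apply the block recursion of [BZJ23b]. Compression destroys the original cuts, so we recover dual information by a backward pass, in the spirit of the accuracy certificates of [NOR10].

For the lower bounds, we prove a marked subspace statement that charges the full price for each dimension. The subspace may now fill almost the whole kernel, so all we learn is that a random vector stays at constant distance from it. Both hard instances are designed to need only this. We do not use the game bounds of [MNS26].

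The deterministic instance has $\tilde\Omega(d^2)$ adaptively chosen pieces, far too many to add to the memory budget. We arrange that each reply involves only a few earlier vectors, and count their short addresses separately from their long contents. This accounting comes from asymmetric communication complexity [MNSW98]. The randomized instance uses a sequence of wall functions [BJLLS19] with decreasing slopes. Walls were brought to memory lower bounds by [MNS26].

### 1.3 Additional Related Work

It was observed in [BZJ23b] that earlier tradeoffs gain a factor $\log(1/\alpha)$ at high accuracy. Much larger lower bounds are known for the feasibility problem with polynomially less memory [Bla24, YB26]. They do not transfer to optimization, where all replies must come from one convex function.

## 2 Preliminaries

**Memory constrained convex optimization.** An oracle for $F$ is a fixed map sending each $w$ in the unit ball to $F(w)$ and a subgradient of norm at most $1$. A deterministic algorithm has an $m$-bit state. Its $t$-th query is a function of $t$ and the state. Its next state is a function of $t$, the state and the reply. These functions are unrestricted, so workspace used between queries is free. The output $\hat w$ is a point of the unit ball determined by the final state, and it must satisfy $F(\hat w)\le\min F+\alpha$.

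A randomized algorithm is a distribution over deterministic ones that succeeds with probability at least $2/3$ on every instance.

**Notation.** Logarithms are in base $2$. We write $\mathcal B(r)$ for the centered ball of radius $r$, $\Pi_V$ for orthogonal projection onto $V$, and $\gamma$ for the standard Gaussian measure. Throughout, $d$ is large. The standard facts (F1)–(F5) are stated in Appendix A.

Sections 3–5 assume the hypotheses of Theorem 1(2), with $K\ge48/\varepsilon$. There we take $d=2p$ even, so that $m^*=p^2\ell$. For odd $d$, ignore one coordinate and decrease $\varepsilon$ slightly. We treat the output as one more query.

## 3 Marked Subspace Game

Write points as $w=(u,u')\in\mathbb R^p\times\mathbb R^p$. Let $G$ be a $p\times p$ matrix with independent $N(0,1/p)$ entries, and set
$$\rho=\alpha d^3,\qquad Aw=\frac{u'-Gu}{\rho},\qquad \mathcal X=\{\pm p^{-1/2}\}^p,\qquad \lambda=\frac{\sqrt\varepsilon}{16}.$$

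In our game, a player receives a random $x\in\mathcal X$ and a long message $B$, and outputs a point $\mathsf D(B,x)$. The message may depend on both $G$ and $x$. However, it must come from a list that is fixed after $G$ is drawn and before $x$ is drawn. The player would like to output a near-null vector of $A$ whose first half is close to $x$.

**Proposition 2.** *There is $\beta=\beta(\varepsilon)>0$ with the following property. Let $\mathsf D:\{0,1\}^b\times\mathcal X\to\mathbb R^d$ be any map with $b\le(1-\varepsilon/2)m^*$. With probability at least $1-2e^{-p/2}$ over $G$, we have $\|G\|\le3$, and there are subspaces $\mathcal L_B\subseteq\mathbb R^p$ such that:*

*(a) Every $w=(u,u')=\mathsf D(B,x)$ satisfies $\operatorname{dist}(u,\mathcal L_B)\le\|Aw\|$.*

*(b) Fix a list of at most $2^{\beta p}$ messages and a subspace $U$ of dimension at most $\varepsilon p/12$. Except with probability $2^{-\beta p}$, a uniform $x\in\mathcal X$ has $\operatorname{dist}(x,\mathcal L_B+U)\ge4\lambda$ for every listed $B$.*

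### 3.1 Proof of Proposition 2

**Choosing the marked subspace.** Fix $B$ and start from $\mathcal L_B=\{0\}$. While some output $(u,u')$ of $\mathsf D(B,\cdot)$ violates (a), enlarge $\mathcal L_B$ by $u$. Let $k=\lfloor(1-\varepsilon/3)p\rfloor$. If this process lasts $k$ steps, it finds outputs with
$$\|u_i'-Gu_i\|<\rho\,\operatorname{dist}\big(u_i,\operatorname{Span}(u_{<i})\big),\qquad i=1,\dots,k.\tag{1}$$

Consider a fixed sequence with $u_1,\dots,u_k$ linearly independent, and let $e_1,\dots,e_k$ be their Gram–Schmidt basis. Given $Ge_1,\dots,Ge_{i-1}$, the $i$-th condition confines $Ge_i\sim N(0,I/p)$ to a ball of radius $\rho$. Multiplying the largest density by the volume of the ball bounds its probability by
$$(p/2\pi)^{p/2}(2\pi e/p)^{p/2}\rho^p=(\rho\sqrt e)^p.$$

There are $2^b$ messages and at most $2^{pk}$ sequences for each. So (1) occurs with probability at most $2^b(4\rho)^{pk}$. We have $k\ge(1-5\varepsilon/12)p$ and $\log\frac1{8\rho}\ge(1-\varepsilon/12)\ell$, hence $b\le pk\log\frac1{8\rho}$. The probability is therefore at most $2^{-pk}$. Outside this event, (a) holds with $\dim\mathcal L_B\le k$ for all $B$. The bound on $\|G\|$ is (F1).

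**Distance to a random vector.** The subspace $\mathcal L_B+U$ has codimension at least $\varepsilon p/4$. By (F2), its distance from $x$ is less than $\sqrt\varepsilon/4=4\lambda$ with probability at most $2e^{-c\varepsilon p/16}$. This is at most $2^{-2\beta p}$ for small $\beta$, and a union bound gives (b). ∎

## 4 Lower Bound for Deterministic Algorithms

**Theorem 3.** *Under the hypotheses of Theorem 1(2), $Q_{\rm det}(m)=\Omega\big(d^2/(\ell^2\log^{10}d)\big)$.*

The adversary adds one linear piece for each query, and maintains a polytope of gradients that respect its earlier replies. Each piece is a vector from a fixed dictionary, shifted by the current random direction. When a query threatens to exploit the shift, the adversary corrects it. Proposition 2 will show that the corrections never use up the shift.

### 4.1 Proof of Theorem 3

**Proof preliminaries.** Set
$$\kappa=10\sqrt{\log d},\qquad R=3\kappa(\lceil2\log d\rceil+1),\qquad J=\lceil R^2\rceil=O(\log^3d).$$
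The next two lemmas are proved in Appendix B.

**Lemma 4.** *Suppose at most $d^2$ unit vectors $v_1,v_2,\dots$ arrive in order, possibly adaptively. One can choose $\tau_t\in[1,R]$ when $v_t$ arrives so that the following always holds. For every point $y$ of*
$$P_t=\{y\in\mathcal B(R):\langle y,v_i\rangle\le\tau_i\text{ for all }i\le t\},$$
*at most $J$ indices $i\le t$ have $\langle y,v_i\rangle>\tau_i-\kappa$.*

**Lemma 5.** *There is $\mathcal D\subset\mathcal B(2\sqrt d)$ with $\log|\mathcal D|=O(\log^4d)$ and the following property. Given a subspace $V$ of dimension at most $J+1$, a point $h\in\mathcal B(R+1)$, and at most $d^2$ unit vectors $v_i$, some $z\in\mathcal D$ satisfies*
$$\|\Pi_V(z-h)\|\le d^{-8}\quad\text{and}\quad|\langle\Pi_{V^\perp}(z-h),v_i\rangle|\le\kappa/2\ \text{ for all }i.$$

**Hard instance.** For small constants $c_1,c_2>0$ depending on $\varepsilon$, let
$$T=\Big\lfloor\frac{c_1d}{\ell\log^3d}\Big\rfloor,\qquad N=\Big\lfloor\frac{c_2T}{\log^4d}\Big\rfloor,\qquad\sigma=T^{-1/2},\qquad\delta=\rho d^{-10}.$$
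Fix an algorithm with $NT\le d^2$ queries, the last of which is its output. Define $\Psi w=(\sigma u,Aw)$. When $\|G\|\le3$,
$$\sigma\|w\|/5\le\|\Psi w\|\le5\|w\|/\rho.\tag2$$

Let $[w]$ be $w$ rounded to the grid $(\delta/d)\mathbb Z^d$, so that $\|[w]-w\|\le\delta$. Every grid vector used below takes $O(d\ell)$ bits. For each subspace $W$ of dimension at most $J+3$, fix a minimal $\delta$-net of its unit sphere, and let $\Lambda(W)$ consist of the rounded net points. Then $\log|\Lambda(W)|=O(J\ell)$, and every unit vector of $W$ is within $2\delta$ of $\Lambda(W)$.

The objective is
$$F(w)=\frac\rho d\max_{t\le NT}\,(1-d^{-3})^t\langle g_t,w\rangle,$$
and its oracle returns the first maximizing piece. Algorithm 1 constructs the vectors $g_t$. It also constructs grid vectors $a_t$, which define the normals $v_t=\Psi a_t/\|\Psi a_t\|$ passed to Lemma 4. All choices are made by fixed rules.

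> **Algorithm 1 (adversary).** At the start of round $j=1,\dots,N$, draw $x_j\in\mathcal X$ uniformly. Set $s_j=\sum_{i<j}x_i$, $o_j=[(s_j,Gs_j)]$ and $\Delta=0\in\mathbb R^d$. Write $\Delta_u$ for the first half of $\Delta$, and $\bar x=x_j-\Delta_u$.
>
> Process each of the next $T$ queries $w_t$ as follows. For $I\subseteq\{1,\dots,t-1\}$ with $|I|\le J+1$, write $W_I=\operatorname{Span}(w_t,o_j,a_i:i\in I)$.
>
> 1. *Correct the shift.* Repeat while some $W_I$ contains a point $w=(u,u')$ with $\lambda\langle\bar x,u\rangle>\|\Psi w\|$. Choose $w\in\Lambda(W_I)$ with $2\lambda\langle\bar x,u\rangle\ge\|\Psi w\|$. Add $\frac{\langle\bar x,u\rangle}{\|u\|^2}w$ to $\Delta$, then multiply $\Delta$ by the number in $[0,1]$ that minimizes $\|\bar x\|$. Call the final shift $\bar x_t$.
> 2. *Choose a target.* Let $v=\Psi w_t$. Let $y$ maximize $\langle y,v\rangle$ over $P_{t-1}$, with value $H_t$. Set $I=\{i<t:\langle y,v_i\rangle>\tau_i-\kappa\}$ and $V=\operatorname{Span}(v,v_i:i\in I)$.
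> 3. *Add a piece.* Let $\xi=(\lambda\bar x_t/\sigma,0)$. Take $z_t$ from Lemma 5, applied to $V$, $h=y+\Pi_V\xi$ and $v_{<t}$. Set $g_t=[\Psi^\top z_t]-[(\lambda\bar x_t,0)]$.
> 4. *Add a constraint.* If $\|y\|=R$ and $y\in V$, choose $a_t\in\Lambda(W_I)$ with $\|v_t-y/R\|\le d^{-9}$. Otherwise let $a_t$ be the rounded first coordinate vector. Choose $\tau_t$ by Lemma 4.
> 5. *Reply* with the first maximizer among the pieces $1,\dots,t$.

We check that these steps are possible. By (2), moving a unit vector by $2\delta$ moves its image under $\Psi$ by at most $10d^{-10}$, and that image has norm at least $1/(5\sqrt d)$. So the net points required in Steps 1 and 4 exist. In Step 4 we use $\Psi^{-1}V\subseteq W_I$.

When Step 1 ends, every $w$ in every $W_I$ satisfies
$$|\langle\xi,\Psi w\rangle|=\lambda|\langle\bar x_t,u\rangle|\le\|\Psi w\|.\tag3$$
Lemma 4 gives $|I|\le J$ in Step 2. Hence $\|\Pi_V\xi\|\le1$, and Lemma 5 applies. Also $\|g_t\|\le d/\rho$, so $F$ is $1$-Lipschitz. The next lemma shows that Step 1 terminates.

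**Lemma 6.** *Each round has at most $T$ corrections. At all times,*
$$\|\bar x\|\le1,\qquad\|\Psi\Delta\|\le2\lambda,\qquad\langle\bar x,x_j\rangle\ge\|\bar x\|^2.$$

*Proof.* The addition in Step 1 decreases $\|\bar x\|^2$ by
$$\eta=\langle\bar x,u\rangle^2/\|u\|^2\ge\sigma^2/(4\lambda^2)\ge1/T.$$
It increases $\|\Psi\Delta\|$ by at most $2\lambda\eta$. The rescaling increases neither quantity. Since $\|\bar x\|^2$ starts at $1$, the values of $\eta$ sum to at most $1$. Finally, optimality of the rescaling gives $\langle\bar x,\Delta_u\rangle\ge0$, which is the last inequality. ∎

**The resisting oracle is consistent.**

**Lemma 7.** *Every reply agrees with the oracle for $F$, and $F(w_t)\ge0$ for all $t$.*

*Proof.* Put $f_t=z_t-\xi$, using the quantities from query $t$. Then $\|f_t\|\le3\sqrt d$, $\|g_t-\Psi^\top f_t\|\le2\delta$, and
$$f_t=y+(z_t-h)-\Pi_{V^\perp}\xi.$$
For $v'\in V$ this gives $|\langle f_t-y,v'\rangle|\le d^{-8}\|v'\|$.

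For $i<t$ outside $I$, the vector $\Pi_{V^\perp}v_i$ lies in $\Psi W_{I\cup\{i\}}$. By (3) and Lemma 5,
$$\langle f_t,v_i\rangle\le(\tau_i-\kappa)+d^{-8}+\kappa/2+1\le\tau_i.$$
Also $H_t\ge\|v\|$, because $P_{t-1}\supseteq\mathcal B(1)$. Together these facts give
$$\langle f_t,v\rangle\ge(1-d^{-8})H_t,\qquad\langle f_t,v_i\rangle\le\tau_i+d^{-8}\quad\text{for all }i<t.\tag4$$

The optimality conditions for $y$ provide nonnegative multipliers with
$$v=\sum_{i\in I}\mu_iv_i+\mu_0\,y/R,\qquad H_t=\sum_{i\in I}\mu_i\tau_i+\mu_0R.$$
If $\mu_0>0$, then $\|y\|=R$ and $y\in V$, so $\|v_t-y/R\|\le d^{-9}$. Apply (4) at a later time $t'>t$. Since all thresholds lie in $[1,R]$,
$$\langle f_{t'},v\rangle\le\sum_{i\in I}\mu_i(\tau_i+d^{-8})+\mu_0(\tau_t+2d^{-8})\le(1+2d^{-8})H_t.$$

By (2), rounding changes the value of any piece at $w_t$ by at most $2\delta\|w_t\|\le d^{-8}H_t$. Therefore
$$\langle g_t,w_t\rangle\ge(1-d^{-7})H_t\ge0,\qquad\langle g_{t'},w_t\rangle\le(1+d^{-7})H_t.$$
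The factors $(1-d^{-3})^t$ now ensure that no later piece exceeds piece $t$ at $w_t$. ∎

**Each round is a play of the game.**

**Lemma 8.** *There is $G$ with $\|G\|\le3$ such that, with probability $1-o(1)$ over $x_1,\dots,x_N$, every query $t$ of every round $j$ has $\langle\bar x_t,x_j\rangle\ge4\lambda^2$.*

*Proof.* Record a log of round $j$ through query $t$.

- For a correction, record $I$ and the index of the chosen point in $\Lambda(W_I)$.
- For a completed query, record $I$, the index of its new vector $a$ in $\Lambda(W_I)$ or a flag for the default choice, the dictionary index, and the index of the returned piece.

There are at most $2T$ entries of $O(\ell\log^3d)$ bits each. For small $c_1$, there are at most $2^{\beta p}$ possible logs.

The message $B$ contains $j$, the optimizer's state at the start of the round, $o_j$, and the log. It also contains every $a_i$ and $g_i$ from an earlier round that the log names, and $[\Psi^\top z]$ for every named $z\in\mathcal D$. Its length is
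$$m+O(TJd\ell)=m+O(d^2)\le(1-\varepsilon/2)m^*.$$

Given $B$ and $x_j$, a decoder can replay the round without knowing $G$. It computes each query from the current state and forms the named spaces $W_I$. It reads off the net points and performs the updates of $\Delta$, which use only Euclidean inner products. It then forms the new piece, the new vector $a$, the reply and the next state. Let $\mathsf D(B,x_j)$ be the final value of $\Delta$, with output $0$ on invalid inputs. This map does not depend on $G$, so we may fix $G$ as in Proposition 2.

Once $x_{<j}$ is fixed, $B$ is a function of the log alone. So part (b) of the proposition applies with $U=\{0\}$, in all rounds except with probability $N2^{-\beta p}$. By part (a) and Lemma 6,
$$4\lambda\le\operatorname{dist}(x_j,\mathcal L_B)\le\|\bar x_t\|+\|A\Delta\|\le\|\bar x_t\|+2\lambda.$$
Thus $\langle\bar x_t,x_j\rangle\ge\|\bar x_t\|^2\ge4\lambda^2$. ∎

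**Finishing the proof of Theorem 3.** Let $s=s_{N+1}=\sum_jx_j$. Consider three further events.

- We have $\|s_j\|\le2\sqrt N$ for all $j\le N+1$. This has probability at least $3/4$ by Kolmogorov's maximal inequality.
- We have $\sigma\langle z,(s,0)\rangle\le\lambda^3$ for all $z\in\mathcal D$. By Hoeffding's inequality this fails with probability at most $|\mathcal D|e^{-\lambda^6T/(16N)}$, which is $o(1)$ for small $c_2$.
- We have $\langle\bar x_t,\sum_{i>j}x_i\rangle\ge-\lambda^2$ for each query $t$ in each round $j$. Since $\bar x_t$ is independent of $x_{>j}$, this fails with probability at most $d^2e^{-\lambda^4p/(2N)}=o(1)$.

Fix an outcome where these events and the conclusion of Lemma 8 hold. Applying (3) to $o_j$ gives
$$\lambda|\langle\bar x_t,s_j\rangle|\le2\sigma\sqrt N+6d^{-10}\le\lambda^3.$$
The point $w^\circ=(s,Gs)$ has $\Psi w^\circ=(\sigma s,0)$ and norm at most $8\sqrt N$. For every $t$,
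$$\langle g_t,w^\circ\rangle\le\sigma\langle z_t,(s,0)\rangle-\lambda\langle\bar x_t,s\rangle+16\delta\sqrt N\le\lambda^3-2\lambda^3+o(1)\le-\lambda^3/2.$$
Since $\rho/d=\alpha d^2$ and $(1-d^{-3})^t\ge1/2$,
$$\min F\le-\frac{\alpha d^2\lambda^3}{32\sqrt N}<-\alpha.$$
By Lemma 7 the output has nonnegative value, so the algorithm fails. Finally, $NT=\Omega\big(d^2/(\ell^2\log^{10}d)\big)$. ∎

## 5 Lower Bound for Randomized Algorithms

**Theorem 9.** *Under the hypotheses of Theorem 1(2), $Q_{\rm rand}(m)=\Omega\big((d/\log d)^{5/4}\big)$.*

Near the threshold, an optimizer can achieve correlation close to $1$ with the newest random vector. Its correlation with vectors it has not yet seen is still about $d^{-1/2}$. The slopes of our walls handle the first correlation, and their caps are set by the second.

### 5.1 Proof of Theorem 9

By Yao's principle, it suffices to give a random instance on which every deterministic algorithm fails with probability $1-o(1)$.

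**Hard instance.** In this section let
$$\theta=4\sqrt{\frac{\ln d}{p}},\qquad N=\big\lfloor4\sqrt{\lambda^3/\theta}\big\rfloor,\qquad T=\Big\lfloor\frac{\beta p}{\log d}\Big\rfloor.$$
Draw $G$ and independent uniform $x_1,\dots,x_N\in\mathcal X$. If $\|G\|>3$, use the zero objective. Otherwise round the entries of $G$ to multiples of $\alpha$, call the result $\bar G$, and define the barrier
$$\mathcal R(w)=\frac{\sqrt p}{\rho}\|u'-\bar Gu\|_\infty+d^{-2}.$$
Since $\|G-\bar G\|\le\rho/d^2$, we have $\mathcal R(w)\ge\|Aw\|$ on the unit ball.

Let $\tilde x_i$ be the component of $x_i$ orthogonal to $x_{<i}$. For $i\le j$ define
$$\mathcal W_i^j(u)=\max\big\{\langle y,u\rangle:\ \|y\|\le1,\ y\perp x_{\le i},\ |\langle y,\tilde x_l\rangle|\le\theta\text{ for }i<l\le j\big\},$$
$$f_i^j(w)=-\langle\tilde x_i,u\rangle+\frac{N+1-i}{2\lambda}\big(\mathcal W_i^j(u)+\mathcal R(w)\big),\qquad F_j=\frac\rho d\max_{i\le j}f_i^j.$$
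The objective is $F=F_N$. Each $F_j$ is convex, and it is $1$-Lipschitz because $N=O(d^{1/4})$. Its oracle uses the first maximizing $i$, the maximizing $y$ of least norm, and the first maximizing signed row in $\mathcal R$.

**Resisting oracle.** Run the algorithm for $N$ rounds of $T$ queries, answering round $j$ with the oracle for $F_j$.

For a query in round $j$, let the message $B$ contain $j$, the state at the start of the round, $x_{<j}$, and the indices, signs and entries of the rows used so far in the round. Its length is
$$m+O(Np+Tp\ell)\le(1-\varepsilon/2)m^*.$$
The query is a fixed function $\mathsf D(B,x_j)$. Given $G$ and $x_{<j}$, there are at most $d^T\le2^{\beta p}$ possible messages.

Apply Proposition 2 with $U=\operatorname{Span}(x_{<j})$. With probability $1-o(1)$, its conclusions hold in every round, and in particular $\|\tilde x_j\|\ge4\lambda$.

Decompose a query of round $j$ as $u=u_0+\tau\tilde x_j+u_\perp$, where $u_0\in U$ and $u_\perp\perp x_{\le j}$. Then
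$$\mathcal R(w)\ge\operatorname{dist}(u,\mathcal L_B+U)\ge4\lambda|\tau|-\|u_\perp\|.$$
Writing $E=\|u_\perp\|+\mathcal R(w)>0$, we obtain
$$|\langle\tilde x_j,u\rangle|\le|\tau|\le E/(4\lambda).\tag5$$

**The resisting oracle is consistent.** For this query and $i\le j$, the selected maximizer $y$ of $\mathcal W_i^j(u)$ is independent of $x_{>j}$. For $l>j$, the number $\langle y,\tilde x_l\rangle$ is the inner product of $x_l$ with a vector of norm at most $1$ determined by $G$ and $x_{<l}$. By Hoeffding's inequality, its absolute value exceeds $\theta$ with probability at most $2d^{-8}$.

With probability $1-o(1)$ this never happens, for any query and any $i,l$. Each $y$ is then also the least-norm maximizer for $\mathcal W_i^N(u)$. So $f_i^j$ and $f_i^N$ have the same value and selected subgradient at the query.

It remains to exclude the pieces $i>j$. For them, both $\mathcal W_i^N(u)$ and $|\langle\tilde x_i,u\rangle|$ are at most $\|u_\perp\|$, whereas $\mathcal W_j^j(u)=\|u_\perp\|$. By (5),
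$$f_j^j(w)\ge\frac{N-j}{2\lambda}E+\frac E{4\lambda}>\frac{N-j}{2\lambda}E+E\ge f_i^N(w).$$
Hence all replies are correct. The first inequality also shows that every query has positive value.

**Concluding the proof of Theorem 9.** Put $u^*=\sum_i\tilde x_i/(5\sqrt N)$ and $w^*=(u^*,\bar Gu^*)\in\mathcal B(1)$. For every $i$,
$$f_i^N(w^*)\le\frac{-16\lambda^2+N^2\theta/(2\lambda)}{5\sqrt N}+\frac N{2\lambda d^2}\le-\frac{\lambda^2}{\sqrt N}.$$
Thus $\min F<-\alpha$, and the algorithm fails. The number of queries is $NT=\Omega\big((d/\log d)^{5/4}\big)$. ∎

## 6 Matching Upper Bounds

**Theorem 10.** *Fix an integer $q\ge1$, and let $\alpha\le1/d$. There is a deterministic algorithm with accuracy $\alpha$ that uses $m^*/q+O(d^2\log d+d\ell)$ bits and $O(d^q\ell^{3q-2})$ queries. Implied constants depend only on $q$.*

We use the center of gravity method and delete unimportant constraints, as Vaidya's method does [Vai96]. The main tool is the following compression lemma, proved in Appendix C.

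**Lemma 11.** *For large $a$ and $0<r<1$, there is a family of polytopes in $\mathbb R^a$, indexed by*
$$\tfrac14a^2\log(1/r)+O\big(a^2\log a+a\log(1/r)\big)$$
*bits, with the following property. Suppose $P$ is the intersection of $[-1,1]^a$ with at most $20a+s$ halfspaces, and contains a ball of radius $r$. Then some member $P'\supseteq P$ is the intersection of $[-1,1]^a$ with at most $20a$ halfspaces, and $\operatorname{vol}P'\le1.1^{s+1}\operatorname{vol}P$.*

### 6.1 Proof of Theorem 10

**Proof preliminaries.** We may assume $|F|\le2$. Indeed, storing $\lfloor F(0)\rfloor$ modulo $8$ lets us recover $F(w)-\lfloor F(0)\rfloor$ from each reply.

Let $\hat F$ be the least value queried in the entire run. Using $O(d\ell)$ bits, we maintain a rounded best point and output it. Its value is at most $\hat F+\alpha/2$.

Split the coordinates into $q$ blocks of nearly equal size, and set
$$r=\frac{\alpha}{32q\sqrt d},\qquad s=\Big\lceil\frac{d\log d}{\ell}\Big\rceil,\qquad e_i=r+7(q-i)r\sqrt d.$$
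Let $\mathcal A$ be the convex set of affine functions $L$ with $L\le F$ on $\mathcal B(1)$, $\|\nabla L\|\le2$ and $|L(0)|\le4$.

We construct procedures $\mathsf{Cut}_i$ for $i=q,\dots,0$. The input $x$ fixes the first $i$ blocks. The output is an $O(d\ell)$-bit affine function $L$ that is within $e_i$ of a member of $\mathcal A$ uniformly on $[-1,1]^d$, and satisfies
$$L(x,y)\ge\hat F-e_i\quad\text{for all }y\text{ in the cube of remaining coordinates.}\tag6$$
Such a function is $3$-Lipschitz.

The procedure $\mathsf{Cut}_q(w)$ queries $\pi=w/\max\{1,\|w\|\}$ and receives a subgradient $g$. It returns the function
$$z\mapsto F(\pi)+\langle g,z-\pi\rangle+\mathbf 1_{\{\|w\|>1\}}\big(\langle\pi,z\rangle-1\big),$$
rounded with uniform error at most $r$. Before rounding, this function lies in $\mathcal A$ and has value at least $F(\pi)$ at $w$.

**Forward pass.** We now define $\mathsf{Cut}_{i-1}(x)$. Let $z\in[-1,1]^a$ denote block $i$. For affine $L$, put $\bar L(z)=\min_yL(x,z,y)$, which is again affine.

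Start with $P=P_0=[-1,1]^a$. At each step, let $z_t$ be the centroid of $P$, compute $L_t=\mathsf{Cut}_i(x,z_t)$, and intersect $P$ with $\{\bar L_t\le\bar L_t(z_t)\}$. If $\bar L_t$ is constant, return $L_t$ immediately. Stop the pass as soon as $P$ contains no ball of radius $r$.

Group the steps into epochs of length $s$. After epoch $k$, replace $P$ by the polytope $P_k$ from Lemma 11.

By Grünbaum's theorem, an epoch multiplies the volume by at most $(1-1/e)^s\,1.1^{s+1}\le0.77^s$. A ball of radius $r$ has volume at least $(2r/\sqrt a)^a$. So the pass has $O(d\ell)$ steps and $E=O(\ell^2)$ epochs, the last possibly incomplete.

During epoch $k$ we store only $P_{k-1}$ and that epoch's functions $L_t$. These determine the current polytope and all centroids exactly.

**Backward pass.** Let $C_k$ be the set of centers of balls of radius $r$ contained in $P_k$, and put $C_E=\emptyset$. These sets are compact and convex. Write $h=\hat F-e_i-3r$. By (6) and the Lipschitz bound, if $\bar L_t(z)\le h$ then cut $t$ preserves the whole ball of radius $r$ around $z$. Hence
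$$z\in C_{k-1}\ \Longrightarrow\ z\in C_k,\ \text{ or }\ \bar L_t(z)>h\text{ for some }t\text{ in epoch }k.\tag7$$

We maintain one affine function $M$, initially absent. For $k=E,\dots,1$, rerun the forward pass through epoch $k$. The same cuts appear because the oracle is a fixed map. Among convex combinations of that epoch's $L_t$ and the current $M$, choose one maximizing $\min_{z\in C_{k-1}}\bar M(z)$. Round it with uniform error at most $r/E$, and make it the new $M$. This rule does not require knowing $h$.

We claim that after processing epoch $k$,
$$\bar M\ge h-(E-k+1)r/E\quad\text{on }C_{k-1}.$$
By (7) and induction, the pointwise maximum of the barred functions being combined is at least $h-(E-k)r/E$ on $C_{k-1}$. The minimax theorem gives a convex combination with the same bound. Since $L\mapsto\bar L$ is concave, combining the unbarred functions does at least as well. Rounding loses $r/E$, which proves the claim.

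Return the final $M$. Every point of the cube is within $r\sqrt d$ of $C_0$, so
$$\bar M\ge h-r-3r\sqrt d\ge\hat F-e_{i-1}$$
on the cube. The distance of $M$ from $\mathcal A$ is at most $e_i+r$. So $\mathsf{Cut}_{i-1}$ has the required properties.

**Concluding the proof of Theorem 10.** The guarantee for $\mathsf{Cut}_0$ gives $\min F\ge\hat F-2e_0\ge\hat F-\alpha/2$. The stored best point therefore has accuracy $\alpha$.

The backward pass of $\mathsf{Cut}_0$ only repeats queries, so we omit it. This leaves $O(d\ell)$ calls at the top level and $O(d\ell^3)$ calls per invocation at each other level, for $O(d^q\ell^{3q-2})$ queries in total.

Each of the $q$ active procedures stores one compressed polytope, at most $s+1$ affine functions, and counters. Since $a\le\lceil d/q\rceil$ and $\log(1/r)=\ell+O(\log d)$, the total is
$$q\cdot\frac{d^2\ell}{4q^2}+O(d^2\log d+d\ell).\qquad∎$$

*Proof of Theorem 1.* For large $K$ and $d$, the error term in Theorem 10 is at most $\varepsilon m^*$ when $q\le2$. The case $q=1$ and the classical $\Omega(d\ell)$ bound [NY83, BGP17] give part 1. Theorems 3 and 9 give part 2. The case $q=2$ gives part 3. ∎

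## A Supplementary Lemmas

**(F1)** By Gaussian concentration, $\mathbb P(\|G\|>3)\le e^{-p/2}$ and $\gamma(\|z\|>2\sqrt d)\le e^{-d/2}$. Hoeffding's inequality for independent signs states that $\mathbb P(\sum_i\pm c_i>t)\le\exp\big(-t^2/(2\sum_ic_i^2)\big)$.

**(F2)** [RV13] There is an absolute $c>0$ such that, for $X$ uniform in $\{\pm1\}^p$ and a fixed subspace $S$,
$$\mathbb P\big(|\operatorname{dist}(X,S)-\sqrt{p-\dim S}|>t\big)\le2e^{-ct^2}.$$

**(F3)** If $Z=-Z$, then $\gamma(h+Z)=e^{-\|h\|^2/2}\int_Z\cosh\langle h,z\rangle\,d\gamma\ge e^{-\|h\|^2/2}\gamma(Z)$.

**(F4)** [HW87, BEHW89] For any probability measure on $\mathbb R^d$ and $0<\eta<1/2$, some set of $O\big(dn\log(2n)\,\eta^{-1}\log(1/\eta)\big)$ points in its support meets every intersection of $n$ closed halfspaces that has measure at least $\eta$.

**(F5)** Let $P\subset\mathbb R^a$ be a convex body.

- A halfspace whose boundary passes through the centroid contains at most a $1-1/e$ fraction of its volume (Grünbaum).
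- The volumes of its parallel hyperplane sections form a log-concave function (Brunn).
- There are $b,S$ with $b+S\mathcal B(1)\subseteq P\subseteq b+S\mathcal B(a)$ (John).

## B Supplement to Section 4

### B.1 Proof of Lemma 4

The choice of thresholds resembles region growing [LR99]. Define $\psi(x)=1$ for $x\le-2\kappa$, $\psi(x)=2$ for $-2\kappa<x\le\kappa$, and $\psi(x)=0$ for $x>\kappa$. Let $\nu_t$ have density $\prod_{i\le t}\psi(\langle z,v_i\rangle-\tau_i)$ with respect to $\gamma$, and let $\Phi_t$ be its total mass.

When $v_t$ arrives, set $M_l=\nu_{t-1}(\langle z,v_t\rangle>3\kappa l)$. The choice $\tau_t=3\kappa l+2\kappa$ gives
$$\Phi_t-\Phi_{t-1}=M_l-2M_{l+1}.$$
For some $0\le l\le L:=\lceil2\log d\rceil$, this is at most $\Phi_{t-1}/d^2$. Otherwise each $M_{l+1}$ is less than $M_l/2$, and
$$\Phi_{t-1}/d^2<M_L\le2^{-L}\Phi_{t-1},$$
a contradiction. Choose such an $l$. Then $\tau_t\in[1,R]$, and $\Phi_t\le(1+d^{-2})^t\le e$ throughout.

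Suppose $y\in P_t$ has $n$ indices with $\langle y,v_i\rangle>\tau_i-\kappa$. The symmetric set
$$Z=\{z:|\langle z,v_i\rangle|\le\kappa\text{ for all }i\le t\}$$
has Gaussian measure at least $1-2d^2e^{-\kappa^2/2}\ge1/2$. On $y+Z$, every factor in the density is at least $1$, and at least $n$ factors equal $2$. By (F3), $2^{n-1}e^{-R^2/2}\le e$. Hence $n\le J$. ∎

### B.2 Proof of Lemma 5

Fix an orthonormal basis of $V$. Let $Z$ consist of the points $z$ whose coordinates in this basis are at most $d^{-9}$ in absolute value, and which satisfy $|\langle\Pi_{V^\perp}z,v_i\rangle|\le\kappa/2$ for all $i$. The two groups of conditions are independent under $\gamma$, so
$$\gamma(Z)\ge(d^{-9}/2)^{J+1}\big(1-2d^2e^{-\kappa^2/8}\big).$$
By (F3), $\gamma(h+Z)\ge2\eta$ for a number $\eta=2^{-O(\log^4d)}$ depending only on $d$.

By (F1), $h+Z$ still has measure at least $\eta$ after conditioning $\gamma$ on $\mathcal B(2\sqrt d)$. It is an intersection of at most $3d^2$ halfspaces. Thus (F4) provides one set $\mathcal D$ of the required size that meets every such $h+Z$. ∎

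## C Supplement to Section 6

### C.1 Proof of Lemma 11

**Deleting constraints.** The constraints of the cube are always kept. Suppose there are more than $20a$ others. We show that one can be deleted while increasing the volume by a factor of at most $1.1$. This is clear if one is redundant, so assume that each defines its own facet.

The cones from the centroid to the facets partition $P$. So one of these facets, at distance $h$ from the centroid, has area at most $\operatorname{vol}(P)/(20h)$. Delete its constraint. Let $\phi(t)$ be the area of the section of the enlarged polytope at signed distance $t$ beyond that facet, divided by $\operatorname{vol}P$.

The function $\phi$ is log-concave, and $\phi(0)\le1/(20h)$. On $t\le0$ it is a probability density with mean $-h$. By Markov's inequality it has mass at least $1/2$ on $[-2h,0]$, so it reaches $1/(4h)$ there. Log-concavity now gives $\phi(t)\le5^{-t/(2h)}/(20h)$ for $t\ge0$. The relative gain in volume is at most $1/(10\ln5)<0.1$.

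After at most $s$ deletions, at most $20a$ constraints remain besides the cube. We call this polytope $P$ from now on.

**Encoding the coordinates.** Take $b_0,S_0$ from John's theorem. The singular values of $S_0$ lie in $[r/a,\sqrt a]$. Apply Cholesky factorization with diagonal pivoting to $S_0S_0^\top$. After permuting coordinates, we may assume $S_0=UD$, where $U$ is unit lower triangular with entries bounded by $1$, and $D$ is diagonal with
$$\sqrt a\ge D_1\ge\dots\ge D_a\ge r/a.$$

Round each $D_i$ down to a power of two $\hat D_i$. For $i>j$, put $\eta_{ij}=\hat D_i/(4a\hat D_j)$. Choose a strictly lower triangular matrix $E$ with $|E_{ij}|\le\eta_{ij}$ such that $U'=U(I+E)$ has $U'_{ij}\in\eta_{ij}\mathbb Z$. This can be done in increasing order of $i$, because
$$U'_{ij}=U_{ij}+\sum_{j<k<i}U_{ik}E_{kj}+E_{ij}.$$

Since $|U'_{ij}|\le2$, this entry has at most $17a\hat D_j/\hat D_i$ possible values. Given $\hat D$, the matrix $U'$ therefore takes $O(a^2\log a)$ bits plus
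$$\sum_{i>j}\log\frac{\hat D_j}{\hat D_i}=\sum_{k=1}^{a-1}k(a-k)\log\frac{\hat D_k}{\hat D_{k+1}}\le\frac{a^2}{4}\log\frac{2a^{3/2}}r.$$

Let $S=U'\hat D/4$, and round $b_0$ to a grid point $b$ within distance $r/(2a)$. The permutation, $\hat D$ and $b$ take $O(a\log(a/r))$ bits. We have
$$S_0^{-1}S=\tfrac14D^{-1}\hat D\,(I+\hat D^{-1}E\hat D),\qquad\|\hat D^{-1}E\hat D\|\le\tfrac14.$$
So the singular values of $S_0^{-1}S$ lie in $[3/32,5/16]$. Also $\|S_0^{-1}(b-b_0)\|\le1/2$. It follows that
$$b+S\mathcal B(1)\subseteq P\subseteq b+S\mathcal B(a^2).$$

**Encoding the constraints.** Work in the coordinates $\zeta=S^{-1}(z-b)$. Each constraint other than those of the cube reads $\langle g,\zeta\rangle\le1$ with $\|g\|\le1$. Round $g$ to a grid vector $g'$ within distance $a^{-5}$, and replace the constraint by $\langle g',\zeta\rangle\le1+a^{-3}$. This defines $P'\supseteq P$ using $O(a^2\log a)$ further bits.

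Suppose $\zeta\in P'$ has gauge $\mu>1$ with respect to $P$. It satisfies the cube constraints, so the gauge is attained at one of the vectors $g$. Since $\|\zeta\|\le\mu a^2$,
$$\mu=\langle g,\zeta\rangle\le1+a^{-3}+a^{-3}\mu.$$
Hence $\mu\le1+3a^{-3}$. This last step increases the volume by a factor of at most $(1+3a^{-3})^a\le1.1$. ∎

## References

- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- [BGP17] G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- [BJLLS19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- [Bla24] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
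- [BZJ23a] M. Blanchard, J. Zhang, P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963.
- [BZJ23b] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096.
- [CP23] X. Chen, B. Peng. Memory-query tradeoffs for randomized convex optimization. arXiv:2306.12534.
- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- [LR99] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.
- [MNS26] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.
- [MNSW98] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.
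- [MSSV22] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.
- [NOR10] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Vai96] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.
- [WS19] B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. arXiv:1907.00762.
- [YB26] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.
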